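\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\MM}{\mathbb M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{The Tracy--Widom Threshold for Powers and Words of\\ Random Matrices with Symmetric Sub-Gaussian Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an $n\times n$ matrix with independent sub-Gaussian entries of variance $1/n$, whose laws are either real and symmetric or complex and rotation invariant. For fixed $k$, the power $X^k$ and a product of $k$ independent copies of $X$ have the same limiting norm $\gamma_k=\sqrt{(k+1)^{k+1}/k^k}$. We find the scale at which their fluctuations separate. For $k=o(\sqrt n)$, the norm $\|X^k\|$, centered and scaled as for independent products, converges to the Tracy--Widom law if and only if
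\[
 k=o(n^{1/4}).
\]
When $k/n^{1/4}$ has a positive limit, the top singular values converge to a universal point process with explicit cumulants. Its largest point has an upper tail of exponential order. For $n^{1/4}\ll k\ll n^{1/2}$, the rescaled edge has a deterministic profile, the same for real and complex entries, which extends without bound past $\gamma_k$. We also classify all words of length $O(n^{1/4})$ in independent matrices of this kind. The Tracy--Widom limit fails exactly when, along a subsequence, the length has order $n^{1/4}$ and the word has bounded period apart from a bounded prefix and suffix.

The proofs rest on a high-moment expansion in which repeated factors are described by integer flows on ribbon graphs.
\end{abstract}

\section{Introduction}

A long matrix product can be formed by drawing a new factor at each step, or by reusing a few factors. The first model describes feedforward networks and transfer matrices. The second describes recurrent and periodically switched linear systems, and much less is known about it. Xiang, Chen and Zhang \cite{XCZ} proved, under a finite fourth moment assumption, that all words of a fixed length $k$ in a pool of independent i.i.d.\ matrices have the same limiting norm. They leave aside the regime $k=k(n)$. Their theorem raises two questions. How long must a word be before the law of its norm detects that factors are reused? Which kind of reuse does it detect?

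We study these questions in the following model. Let $X_1,X_2,\ldots$ be $n\times n$ matrices. All entries $w$ of the matrices $\sqrt n X_i$ are independent and satisfy
\begin{equation}\label{eq:entries}
 \E|w|^2=1,\qquad \E\exp(|w|^2/B)\le2,
\end{equation}
for a fixed $B\ge1$. We assume throughout that one of the following holds:
\begin{itemize}
\item $\beta=1$: each $w$ is real and has the same law as $-w$;
\item $\beta=2$: each $w$ is complex and has the same law as $e^{i\theta}w$ for all real $\theta$.
\end{itemize}
The entries need not be identically distributed. For a deterministic word $I=(I_1,\ldots,I_k)$, which may depend on $n$, put $Y=X_{I_1}\cdots X_{I_k}$.

\subsection{Fuss--Catalan numbers and the edge scale}

The limiting moments of $YY^*$ for fixed $k$, and their exponential growth rate, are
\[
 F_{k,m}=\frac1{km+1}\binom{(k+1)m}{m},\qquad \lambda=\gamma_k^2=\frac{(k+1)^{k+1}}{k^k}.
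\]
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Y$, so that $\sigma_1=\|Y\|$. Define
\begin{equation}\label{eq:xi}
 N=\frac n{k+1},\qquad \ell=2^{1/3}\Bigl(1+\frac1k\Bigr)N^{2/3},\qquad
 \xi_j=\ell\log\frac{\sigma_j^2}{\gamma_k^2}.
\end{equation}
For independent Gaussian factors and $k=o(n)$, the $\xi_j$ converge to the Airy$_\beta$ point process \cite{LWW,LZ}. Its largest point has the Tracy--Widom law $\mathrm{TW}_\beta$, all of whose exponential moments are finite.

\subsection{The Main Results}

We begin with the periodic products
\begin{equation}\label{eq:periodic}
 Y=(X_1\cdots X_p)^q,\qquad k=pq\le n^{1-\eps},\qquad \tau_n=\frac q{(4N)^{1/3}}.
\end{equation}
Here $\eps>0$ is fixed, and $p,q\ge1$ may depend on $n$. Powers correspond to $p=1$, and then $\tau_n^3=k^3(k+1)/(4n)$.

\begin{theorem}[Crossover]\label{thm:main}
Let $Y$ be as in \eqref{eq:periodic}, and suppose that $\tau_n\to\tau\in[0,\infty)$. There is a point process $\mathcal A_{\beta,\tau}$, depending only on $\beta$ and $\tau$, such that for every $j$ the vector $(\xi_1,\ldots,\xi_j)$ converges in law to its $j$ largest points. Moreover:
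\begin{enumerate}
\item[\textup{(i)}] $\mathcal A_{\beta,0}$ is the Airy$_\beta$ process.
\item[\textup{(ii)}] There are absolute constants $c,C>0$ such that, for $\tau>0$, the largest point $\xi$ of $\mathcal A_{\beta,\tau}$ satisfies
\[
 \E e^{t\xi}<\infty\quad\text{for }0<t<c/\tau,\qquad
 \E e^{t\xi}=\infty\quad\text{for }t>C/\tau .
\]
In particular, no affine image of $\xi$ has a Tracy--Widom law.
\end{enumerate}
\end{theorem}

The process is characterized by the cumulant formula \eqref{eq:Cb}. Past the crossover, the number of singular values above $\gamma_k$ diverges and obeys a law of large numbers.

\begin{theorem}[Beyond the crossover]\label{thm:super}
Let $Y$ be as in \eqref{eq:periodic}, with $\tau_n\to\infty$ and $q=o(N)$. There is a locally finite measure $\varrho$ on $\R$, not depending on $\beta$, $p$, $q$ or the entry laws, such that
\[
 \tau_n^{-3/2}\sum_j f(\xi_j/\tau_n)\to\int f\,d\varrho\qquad\text{in probability}
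\]
for every continuous $f$ of compact support. It satisfies $\varrho((x,\infty))>0$ for all $x$. Furthermore, $\xi_1/\tau_n\to\infty$ in probability, and $\Prob(\xi_1\le C\tau_n\log\tau_n)\to1$ for some $C=C(B)$.
\end{theorem}

For powers, $\xi_1/\tau_n=(4n/k^2)\log(\|X_1^k\|/\gamma_k)$. Together, the two theorems locate the threshold.

\begin{corollary}[Powers]\label{cor:powers}
Let $Y=X_1^k$ with $k=o(\sqrt n)$. Then $\xi_1$ converges in law to $\mathrm{TW}_\beta$ if and only if $k=o(n^{1/4})$.
\end{corollary}

For a general word and $d\ge1$, let $K_d$ be the largest number of consecutive indices $i\in[1,k-d]$ with $I_i=I_{i+d}$. Thus $k-K_d$ is bounded when $I$ has period $d$ outside a bounded prefix and suffix.

\begin{theorem}[Arbitrary words]\label{thm:words}
Let $I$ be any sequence of words of length $k=O(n^{1/4})$, and put $\tau_n=k/(4N)^{1/3}$. Then $\xi_1$ converges in law to $\mathrm{TW}_\beta$ if and only if
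\begin{equation}\label{eq:aperiodic}
 (k-K_d)/\tau_n\to\infty\qquad\text{for every fixed }d\ge1 .
\end{equation}
In that case $(\xi_1,\ldots,\xi_j)$ converges to the $j$ largest Airy$_\beta$ points for every $j$.
\end{theorem}

Condition \eqref{eq:aperiodic} holds for every word of length $o(n^{1/4})$. At the critical length, the position of a single letter matters. If $j\asymp n^{1/4}$, the norm of $X_1^jX_2X_1^j$ has the Tracy--Widom limit and the norm of $X_2X_1^{2j}$ does not, although the two matrices have the same eigenvalues.

\subsection{Motivation and Related Work}

For fixed $k$, the Fuss--Catalan law for powers is due to Alexeev, G\"otze and Tikhomirov \cite{AGT}, and convergence of the norm is proved in \cite{XCZ}. Our assumptions on the entries are stronger than theirs. They are of the kind used in the classical moment proofs of edge universality \cite{Sosh,FS}.

For independent complex Gaussian factors, the Tracy--Widom regime extends to all $k=o(n)$ \cite{ABK,LWW}. Liu and Zou \cite{LZ} recently proved the same for real Gaussian factors. Their paper is the closest to ours. It also treats powers of a real Gaussian matrix, in the range $k=(\log n)^{o(1)}$ \cite[Theorem 7.1]{LZ}, and other words of slowly growing length. To our knowledge, this was the largest range known for powers. Seleznova and D\"ornemann \cite{SD} study the average squared singular value of a complex Gaussian power, whose mean changes at $k\asymp\sqrt n$. Corollary~\ref{cor:powers} shows that the edge changes much earlier.

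Several of our tools come from earlier work. The reduction of high moments to cubic ribbon graphs goes back to Okounkov \cite{Ok} and Feldheim and Sodin \cite{FS}, and a decomposition into cores and schemes is used in \cite{XCZ}. The generating functions for trees at a corner, on which Lemma~\ref{lem:trees} rests, appear in \cite[Lemma 3.4]{LZ}. The chain kernel for independent factors is also computed there. Crossover edge statistics given by diagram series were found for band matrices by Sodin \cite{Sodin}, and for more general variance profiles by Liu and Zou \cite{LZ2}. Our series resembles that of a band matrix with a Cauchy profile, although the present model has no spatial structure.

The new ingredient is the summation over pairings between different positions of the word. The differences of positions form a flow $\delta$ on the ribbon graph, and an edge carrying flow $\delta_e$ has weight of order $(a+|\delta_e|/q)^{-1}$, where $a\asymp N^{-1/3}$ at the Airy scale. Nonzero flows therefore become visible when $q\asymp N^{1/3}$. We sum over all flows, uniformly in the topology and with no logarithmic loss.

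\subsection{Proof Roadmap and Paper Structure}

Section~\ref{sec:framework} states a high-moment theorem and deduces Theorem~\ref{thm:main}. Section~\ref{sec:moments} proves the high-moment theorem. Section~\ref{sec:others} proves the remaining results, and Section~\ref{sec:conclusion} lists open questions. The appendices contain the exact enumeration, the uniform bounds, and the passage from Gaussian to general entries. The letters $c,C$ denote positive constants, which are absolute unless the context says otherwise.

\section{The Proof Framework of Theorem~\ref{thm:main}}\label{sec:framework}

\subsection{Schemes and Flows}

\begin{definition}
A \emph{scheme} $S$ consists of $b$ labelled polygons, called faces, each with a direction and a first corner, whose sides are glued in pairs. The resulting graph must be connected and have all degrees at least three. For $\beta=2$, glued sides must have opposite directions. For $\beta=1$, both gluings are allowed. If the faces have $l_1,\ldots,l_b$ sides, put $c(S)=1/(l_1\cdots l_b)$.
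\end{definition}

Write $V$ and $E$ for the numbers of vertices and edges, and $r=E-V\ge1$ for the \emph{excess}. Then
\begin{equation}\label{eq:euler}
 \sum_v(\deg v-3)=3r-E\ge0,\qquad b\le r+2 .
\end{equation}
The scheme is \emph{cubic} if $E=3r$.

Consider integer labels on the corners such that, for each edge $e$, the difference $\delta_e$ between the labels on its two sides is the same at both ends. The vectors $(\delta_e)$ arising in this way form a lattice $\cD(S)\subset\Z^E$, whose elements we call \emph{flows}. The lattice is cut out by one equation per vertex: the signed sum of the $\delta_e$ around the vertex is zero. Hence a flow is determined by its values on the $r+1$ edges outside a spanning tree. A linear dependence among the vertex equations amounts to an orientation of the surface. If the surface is orientable, $\cD(S)$ is the usual lattice of integer flows and has rank $r+1$. Otherwise it has rank $r$.

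Put $h_t(u)=ue^{-u^2/4t}/(2\sqrt{\pi t})$. For $y\in\R_+^E$, let $y_{\partial i}$ be the sum of $y_e$ over the sides of face $i$. Define
\begin{equation}\label{eq:Cb}
\begin{split}
 \cC_b(t_1,\ldots,t_b)={}&\one_{b=1}\Bigl(\frac1{2\sqrt\pi\,t_1^{3/2}}+\frac{\one_{\beta=1}}4\Bigr)
 +\one_{b=2}\frac2\beta\sum_{\delta\in\Z}\int_0^\infty e^{-|\delta|y/\tau}h_{t_1}(y)h_{t_2}(y)\frac{dy}y\\
 &+\sum_{\substack{S\text{ cubic}\\ b\text{ faces}}}c(S)\sum_{\delta\in\cD(S)}\int_{\R_+^E}\prod_e e^{-|\delta_e|y_e/\tau}\prod_{i=1}^b h_{t_i}(y_{\partial i})\,dy .
\end{split}
\end{equation}
For $\tau=0$, only $\delta=0$ is retained. We call $1/(2\sqrt\pi\,t_1^{3/2})$ the \emph{tree term}. Also define
\begin{equation}\label{eq:Cinf}
 \cC_\infty(t)=\frac1{2\sqrt\pi\,t^{3/2}}+\sum_S c(S)\int_{\cD(S)\otimes\R}\int_{\R_+^E}\prod_e e^{-|\delta_e|y_e}\,h_t(y_{\partial1})\,dy\,d\delta .
\end{equation}
Here $S$ runs over orientable cubic schemes with one face, and $d\delta$ gives $\cD(S)$ covolume one.

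\subsection{Reduction to a High Moment Estimate}

We treat two regimes together.
\begin{itemize}
\item[(A)] $\tau_n\to\tau<\infty$. Put $\Lambda=1$.
\item[(B)] $\tau_n\to\infty$ and $q=o(N)$. Put $\Lambda=\tau_n^{3/2}$.
\end{itemize}
Let $\ell_*=\ell\Lambda^{-2/3}$ and
\[
 Z_n(t)=\sum_j\exp(t\Lambda^{-2/3}\xi_j)=\Tr(YY^*/\lambda)^{t\ell_*},\qquad t>0 .
\]

\begin{theorem}[High moments]\label{thm:moment}
There is $c_0=c_0(B)>0$ such that the following holds for $Y$ as in \eqref{eq:periodic}.

In regime \textup{(A)}, locally uniformly on $\{t_i>0,\ \tau\sum_i t_i<c_0\}$,
\begin{equation}\label{eq:moment}
 \E\prod_{i=1}^bZ_n(t_i)\to\sum_{\pi}\prod_{P\in\pi}\cC_{|P|}\bigl((t_i)_{i\in P}\bigr)<\infty,
\end{equation}
where $\pi$ runs over set partitions of $\{1,\ldots,b\}$. If $T\le1$ and $\tau T<c_0$, then, with the tree term omitted and for every $b$,
\begin{equation}\label{eq:mass}
 \int_{\sum t_i\le T}\cC_b(t)\,dt\le CT^b(1+\tau/\sqrt T).
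\end{equation}

In regime \textup{(B)}, $\Lambda^{-1}Z_n(t)\to\cC_\infty(t)<\infty$ in $L^2$ for $0<t<c_0/2$.
\end{theorem}

The restriction on $t$ is necessary, and it is the source of the exponential tail.

\begin{lemma}[Divergence]\label{lem:div}
Let $\tau>0$. Let $\rho$ be a positive measure on $\R$ with $\int e^{tx}\rho(dx)=\cC_1(t)<\infty$ for all small $t>0$. Then $\int e^{tx}\rho(dx)=\infty$ for $t>C/\tau$. The same holds with $\cC_\infty$ in place of $\cC_1$ and $1$ in place of $\tau$.
\end{lemma}

\begin{proof}
Suppose the integral is finite at $t_1$. It is then analytic on $(0,t_1)$. After multiplication by $\sqrt t$, the sum over schemes in $\cC_1$ is the Laplace transform of a positive measure, evaluated at $1/t$. By Landau's theorem \cite[Chapter II, \S5]{Widder}, such a transform is singular at its abscissa of convergence. So the sum converges on all of $(0,t_1)$. It remains to show that it diverges for $t>C/\tau$.

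An orientable cubic one-face scheme of genus $g$ has $E=6g-3$ and $V=4g-2$. By \cite{WL}, the number of these schemes is
\[
 \frac{2(6g-3)!}{12^g\,g!\,(3g-2)!}\ge(cg)^{2g}.
\]
Orient the edges of one of them. The $(H+1)^E$ functions from the edges to $\{0,\ldots,H\}$ have at most $(6H+1)^{V-1}$ different divergences. Taking differences within the largest class gives at least $6^{-V}(H+1)^{2g}$ flows with all $|\delta_e|\le H$.

Put $y=\sqrt{t/g}$ and $H=\lfloor\tau/y\rfloor$, and restrict every $y_e$ to $[y/2,y]$. Then $e^{-|\delta_e|y_e/\tau}\ge e^{-1}$. Also $1\le y_{\partial1}/\sqrt t\le12\sqrt g$, so $h_t(y_{\partial1})\ge c^g$. Genus $g$ therefore contributes at least
\[
 c^g g^{2g}(\tau/y)^{2g}y^{6g-3}=c^g(\tau t)^{2g}(g/t)^{3/2},
\]
and the sum diverges for $t>C/\tau$. Letting $H\to\infty$ shows that the real flows with all $|\delta_e|\le1$ have volume at least $6^{-V}$. The same argument then applies to $\cC_\infty$.
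\end{proof}

\subsection{The Proof of Theorem~\ref{thm:main}}

\emph{Convergence of the point process.} Let $\Xi_n$ be the counting measure of the $\xi_j$. The left side of \eqref{eq:moment} is the Laplace transform of $\E\Xi_n^{\otimes b}$, and it converges on an open set. By the continuity theorem, the corresponding exponential tilts of $\E\Xi_n^{\otimes b}$ converge weakly. Let $f\ge0$ be bounded, continuous and supported in $[-x,\infty)$, with $x\ge0$. It follows that $\E(\int f\,d\Xi_n)^b$ converges to a limit $\mu_b$ depending only on $f,\beta,\tau$.

Fix $T$ as in \eqref{eq:mass}. In this proof constants may depend on $\tau$, and in this paragraph also on $f$ and $T$. For $j\le b$, the average of $\cC_j$ over $[T/2b,T/b]^j$ is at most $Cb^{3/2}$ if $j=1$, and at most $(Cb)^j$ if $j\ge2$. At most $2^bb^i$ set partitions have exactly $i$ elements outside their singleton blocks. On the cube $[T/2b,T/b]^b$ we have $(\int f\,d\Xi_n)^b\le\|f\|_\infty^be^{Tx}\prod_iZ_n(t_i)$. Averaging \eqref{eq:moment} gives
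\[
 \mu_b\le C^b\sum_{i=0}^b b^{2i}b^{3(b-i)/2}\le(Cb)^{2b}.
\]
This implies Carleman's condition on the half-line, so $\int f\,d\Xi_n$ converges in law. Thus $\Xi_n$ converges to a point process $\mathcal A_{\beta,\tau}$ on $(-\infty,\infty]$. Since $\E\Xi_n([x,\infty))\le e^{-tx}\E Z_n(t)$, the limit has no point at $+\infty$.

\emph{Convergence of the top points.} We must check that $\xi_j$ does not escape to $-\infty$. For small $T$, let $\bar Z_n$ be the average of $Z_n$ over $[T/2,T]$. In the limit its mean is at least $cT^{-3/2}$, and by \eqref{eq:mass} its variance is at most $CT^{-1/2}$. Hence
\[
 \limsup_n\Prob\bigl(\bar Z_n<cT^{-3/2}/2\bigr)\le CT^{5/2}.
\]
On the event $\xi_j<-x$, we have $\bar Z_n\le j\max(1,e^{T\xi_1})+e^{-Tx/4}Z_n(T/4)$. Since $\xi_1$ is tight from above, letting $x\to\infty$ and then $T\to0$ gives $\lim_{x\to\infty}\limsup_n\Prob(\xi_j<-x)=0$.

\emph{Part (i).} The case $k=1$ with Gaussian entries has $\tau=0$. There $\ell=(2n)^{2/3}$, and the limit is the Airy$_\beta$ process by the Wishart edge theorem \cite{Joh,Johnstone,Sosh}.

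\emph{Part (ii).} Use Gaussian entries, so that $c_0$ is absolute. Let $Z(t)$ be the sum of $e^{tx}$ over the points $x$ of $\mathcal A_{\beta,\tau}$. By the moment convergence above, $\E Z(t)=\cC_1(t)<\infty$ for $0<t<c_0/\tau$. This proves the first claim. Fix a small $t'>0$ with $\E Z(t')^2<\infty$. If $\E e^{2t\xi}<\infty$, then $Z(t+t')\le e^{t\xi}Z(t')$ is integrable by Cauchy--Schwarz. Lemma~\ref{lem:div} forces $t\le C/\tau$ with $C$ absolute. \qed

\section{The Proof Framework of Theorem~\ref{thm:moment}}\label{sec:moments}

The entries are Gaussian until Section~\ref{sec:complete}.

\subsection{The Word Expansion}

For $m=(m_1,\ldots,m_b)$ with positive integer coordinates, put $|m|=\sum m_i$. Let $\kappa(m)$ be the joint cumulant of the traces $\Tr(YY^*)^{m_i}$. Represent the $i$th trace by a polygon with $2km_i$ sides, whose corners have \emph{heights}
\[
 0,1,\ldots,k,k-1,\ldots,1,\qquad\text{repeated }m_i\text{ times}.
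\]
A side between heights $j-1$ and $j$ has \emph{level} $j$ and \emph{letter} $I_j$. It carries an entry of $X_{I_j}$, conjugated if the side descends, whose row index sits at the lower corner. A Wick pairing glues sides with equal letters, lower corner to lower corner. For $\beta=2$, it must glue ascending sides to descending ones. By Wick's formula, $\kappa(m)$ is the sum of $n^{-r}$ over connected pairings, where $r$ is the number of edges minus the number of vertices of the glued graph.

The trees have $b=1$ and contribute $nF_{k,m}$. For any other graph, delete leaves repeatedly to obtain the \emph{core}. If $r=0$, the core is a cycle. Its neighbourhood is an annulus, with $b=2$, or a M\"obius band, with $b=\beta=1$. If $r\ge1$, suppress the vertices of degree two and choose a first corner in each face. This gives a scheme $S$, each edge of which stands for a path of the core, called a \emph{chain}.

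Let $\kappa_S(m)$ be $c(S)n^{-r}$ times the number of pairings, with a choice of first corners, that give $S$. Then $\kappa$ is the sum of the tree term, the cycle terms, and all the $\kappa_S$. We also let $S$ stand for the annulus or the M\"obius band.

\subsection{Enumeration of Trees and Chains}

The corners of a core inherit heights in $\{0,\ldots,k\}$. These change by $\pm1$ along each side. The two sides of an edge rise in the same direction and have the same letter. A \emph{decoration} of $S$ is a choice of chain lengths and of heights with these properties. A corner is a \emph{turn} if the height along its face has a local extremum there, and is \emph{straight} otherwise. For $0<z_i<1/k$, put
\[
 M_i=1+z_i,\qquad \zeta_i=z_i/M_i^{k+1}\in(0,1/\lambda).
\]
Give a corner of face $i$ weight $\sqrt{z_i}$ if it is a turn and $\sqrt{M_i}$ if it is straight. The weight of a decoration is the product over all corners of the core.

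\begin{lemma}[Removing the trees]\label{lem:trees}
For every word $I$ and every scheme $S$,
\[
 \Phi_S:=\sum_m\kappa_S(m)\prod_i\frac{\zeta_i^{m_i}}{m_i}
 =c(S)\,n^{-r}\sum_{\textup{decorations of }S}\textup{weight}.
\]
\end{lemma}

Along a chain $e$, the heights on the two sides differ by a constant. For the word \eqref{eq:periodic}, the letters agree exactly when this constant is $p\delta_e$ for an integer $\delta_e$. Thus each decoration defines a flow $\delta\in\cD(S)$ with $|\delta_e|<q$. Given $\delta$, the height of one corner at a vertex determines the others at that vertex.

The lower side of the chain $e$ is a walk with steps $\pm1$ in $\{0,\ldots,K\}$, where $K=k-p|\delta_e|$. If both adjacent faces have parameter $z$, an interior vertex of this walk has weight $z$ at a turn and $M=1+z$ otherwise. If the parameters are $z_i$ and $z_j$, the weight lies between its values at
\begin{equation}\label{eq:sandwich}
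 z=\sqrt{z_iz_j}\qquad\text{and}\qquad z=(z_i+z_j)/2 .
\end{equation}

\begin{lemma}[Chains]\label{lem:chain}
Let $0<zK<1$, and let $G$ be the total weight of the walks with prescribed first and last steps. For an end at height $h$, put $\psi=K-h$ if the adjacent step lies above $h$, and $\psi=h$ if it lies below. If $\psi,\psi'$ belong to the two ends, then
\begin{equation}\label{eq:G}
 0\le G-\frac{z^2\psi\psi'}{M(1-zK)}\le2 .
\end{equation}
The sum over closed walks with a marked starting point, of the weight divided by the length, is
\begin{equation}\label{eq:closed}
 \mathcal L(K)=-K\log M-\log(1-zK).
\end{equation}
For equal parameters, the annulus has $\Phi_S=\frac2\beta\sum_{|\delta|<q}\mathcal L(k-p|\delta|)$, and the M\"obius band has $\Phi_S=\frac12\mathcal L(k)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:enum}.

\subsection{Uniform Summation over Flows}

Write $z=(1-a)/k$ with $0<a\le1/2$. Then
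\begin{equation}\label{eq:zeta}
 -\log(\lambda\zeta)=\sum_{j\ge2}\bigl(1-(k+1)^{1-j}\bigr)\frac{a^j}j=\frac{ka^2}{2(k+1)}(1+O(a)),
\end{equation}
and this quantity is at most $a^2$. Put $u_e=a+|\delta_e|/q$.

\begin{proposition}[One scheme]\label{prop:scheme}
Every scheme satisfies
\begin{equation}\label{eq:scheme}
 \sum_m\kappa_S(m)\zeta^{|m|}\le c(S)\,C^r a^{-2b}(1+qa)\Bigl(\frac{1+qa}{Na^3}\Bigr)^r a^{(3r-E)/2}.
\end{equation}
The cycle terms satisfy the bound $Ca^{-2b}(1+qa)$. In both cases, for $H\ge1$:
\begin{enumerate}
\item[\textup{(a)}] the part with $\max_eu_e>Ha$ satisfies the same bound multiplied by $H^{-1/10}$;
\item[\textup{(b)}] the part in which some chain, or the whole cycle, has length at most two satisfies the same bound multiplied by $H^{-1/10}+Ha$.
\end{enumerate}
\end{proposition}

\begin{proposition}[All schemes]\label{prop:all}
For $\bar m\ge4$ and $r\ge1$, summing over the schemes with $b$ faces and excess $r$,
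\[
 \sum_S\sum_{|m|\le\bar m}\kappa_S(m)\lambda^{-|m|}\le\bar m^b\Bigl(1+\frac q{\sqrt{\bar m}}\Bigr)\theta_r^{\,r},
 \qquad \theta_r=C\Bigl(\frac{\bar m^{3/2}}{N\sqrt r}+\frac{q\bar m}N\Bigr).
\]
The cycle terms contribute at most $C\bar m^b(1+q/\sqrt{\bar m})$.
\end{proposition}

The proofs are in Appendix~\ref{app:bounds}.

\subsection{The Limit of a Cubic Scheme}

In both regimes, put
\[
 \alpha=(2\Lambda/N)^{1/3}\to0,\qquad \vartheta=q\alpha/2 .
\]
Then $\ell_*=2(1+1/k)\alpha^{-2}$. We have $\vartheta=\tau_n$ in (A) and $\vartheta=\Lambda$ in (B). Fix $s_i>0$ and set $\lambda\zeta_i=e^{-s_i/\ell_*}$. Let $\Phi_{S,\delta}$ be the part of $\Phi_S$ with flow $\delta$.

\begin{lemma}\label{lem:limit}
Fix a cubic scheme $S$ and $H<\infty$. Uniformly over flows with all $|\delta_e|\le H\vartheta$,
\begin{equation}\label{eq:limit}
 \Phi_{S,\delta}=(1+o(1))\,c(S)\Lambda^{-r}\prod_e\frac1{\sqrt{s_{i(e)}}+\sqrt{s_{j(e)}}+|\delta_e|/\vartheta},
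\end{equation}
where $i(e),j(e)$ are the faces beside $e$. Up to $o(1)$ and terms independent of $s$, the annulus with flow $\delta$ gives $-\frac2\beta\log(\sqrt{s_1}+\sqrt{s_2}+|\delta|/\vartheta)$, and the M\"obius band gives $-\frac14\log s_1$.
\end{lemma}

\begin{proof}
By \eqref{eq:zeta}, $1-kz_i=\alpha\sqrt{s_i}+O(\alpha^2)$. Both values of $z$ in \eqref{eq:sandwich} therefore satisfy
\[
 1-zK=\frac\alpha2\bigl(\sqrt{s_i}+\sqrt{s_j}+|\delta_e|/\vartheta\bigr)(1+O(\alpha)).
\]
With \eqref{eq:closed}, this settles the cycles. By \eqref{eq:G}, a chain has weight
\[
 \frac1{1-zK}\Bigl(\frac{\psi\psi'}{k(k+1)}+O(\alpha)\Bigr).
\]
The heights at a vertex differ by $O(\alpha k)$. If $h$ is one of them, each incident $\psi$ equals $k-h$ or $h$ up to $O(\alpha k)$, and only $O(\alpha k)$ values of $h$ are excluded. So, up to a relative error $O(\alpha)$, the sum over heights and directions factors over the vertices.

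A cubic vertex has three turns if its chains all leave upward or all leave downward. Otherwise it has one turn. At $z=1/k$, its total weight is
\[
 \sum_{h=0}^k\Bigl[3M\sqrt z\,kh(k-h)+z^{3/2}\bigl(h^3+(k-h)^3\bigr)\Bigr]
 =\frac1{\sqrt k}\sum_{h=0}^k\bigl[3kh(k-h)+k^2\bigr]=\frac{k^{3/2}(k+1)^2}2 .
\]
There are $2r$ vertices and $3r$ edges. The constant in \eqref{eq:limit} is thus $c(S)$ times
\[
 n^{-r}\Bigl(\frac{k^{3/2}(k+1)^2}2\Bigr)^{2r}\Bigl(\frac2{\alpha k(k+1)}\Bigr)^{3r}=\Bigl(\frac2{N\alpha^3}\Bigr)^r=\Lambda^{-r}.\qedhere
\]
\end{proof}

\subsection{To Complete the Moment Estimate}\label{sec:complete}

Let $\nu_n^{(b)}$ be the measure with mass $\ell_*^{-b}\kappa(m)\lambda^{-|m|}$ at each point $m/\ell_*$. For $\bar m=T\ell_*$,
\begin{equation}\label{eq:theta}
 \theta_r\le C\bigl(T^{3/2}r^{-1/2}+T\vartheta/\Lambda\bigr),\qquad q/\sqrt{\bar m}\le C\vartheta/\sqrt T .
\end{equation}
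The ratio $\vartheta/\Lambda$ tends to $\tau$ in (A) and equals $1$ in (B). Call $T$ \emph{admissible} if $T\lim(\vartheta/\Lambda)<c_0$, where $c_0$ is small. On $\{\sum t_i\le T\}$ with $T$ admissible, Proposition~\ref{prop:all} dominates the sum over $r$ in $\Lambda^{-1}\nu_n^{(b)}$. We may therefore take limits term by term.

Stirling's formula gives $nF_{k,m}\lambda^{-m}\sim\Lambda/(2\sqrt\pi\,t^{3/2})$ for $m\sim t\ell_*$, uniformly in $k$. Proposition~\ref{prop:scheme} with $a=\alpha$ shows that a noncubic scheme contributes $o(\Lambda)$. By its part (a), we may impose $|\delta_e|\le H\vartheta$ and let $H\to\infty$ at the end.

The part of $\nu_n^{(b)}$ coming from $(S,\delta)$ has Laplace transform $(-1)^b\partial_{s_1}\cdots\partial_{s_b}\Phi_{S,\delta}$. After summing over $\delta$ and dividing by $\Lambda$, these transforms are locally bounded on $(0,\infty)^b$, by Proposition~\ref{prop:scheme}. Along subsequences, the measures thus converge vaguely together with their transforms. The integral of a transform over a box is a mixed difference of $\Phi$, so Lemma~\ref{lem:limit} identifies the limit.

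In (A), the restricted sum over $\delta$ has boundedly many terms. In (B) with $b=1$, it is a Riemann sum over a lattice of rank $r+1$ if $S$ is orientable. If $S$ is not orientable, it has $O(\Lambda^r)$ terms and contributes $O(1)=o(\Lambda)$. The M\"obius band also contributes $O(1)$. To invert the limiting transforms, use $x^{-1}=\int_0^\infty e^{-xy}dy$, its integrated form for the logarithm, and
\[
 -\partial_se^{-u\sqrt s}=\int_0^\infty e^{-st}h_t(u)\,dt .
\]
We obtain the following vague limits on the region where all $t_i>0$ and $\sum t_i$ is admissible:
\begin{equation}\label{eq:vague}
 \text{(A)}\quad\nu_n^{(b)}\to\cC_b\,dt;\qquad\qquad
 \text{(B)}\quad\Lambda^{-1}\nu_n^{(1)}\to\cC_\infty\,dt,\quad\Lambda^{-2}\nu_n^{(2)}\to0 .
\end{equation}
The last limit, and the bound \eqref{eq:mass}, follow directly from Proposition~\ref{prop:all} and \eqref{eq:theta}.

The next statement, proved in Appendix~\ref{app:comparison}, removes the Gaussian assumption.

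\begin{proposition}[Comparison]\label{prop:comparison}
Let $c_0=c_0(B)$ be small enough and let $T$ be admissible. For every compact $Q\subset\{t_i>0,\ \sum t_i\le T\}$,
\[
 \ell_*^{-b}\sum_{m/\ell_*\in Q}\Bigl|\E\prod_iZ_n(m_i/\ell_*)-\E_{\mathrm{Gauss}}\prod_iZ_n(m_i/\ell_*)\Bigr|=o(\Lambda^b).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Let $F_n(t)=\Lambda^{-b}\E\prod_iZ_n(t_i)$, with $b\le2$ in (B). By \eqref{eq:vague} and Proposition~\ref{prop:comparison}, the lattice averages of $F_n$ over boxes converge to the averages of the claimed limit.

The function $F_n$ is nonnegative and convex. Its value at the center of a lattice cube is at most its average over the cube. Hence the $F_n$ are locally bounded, and so locally equi-Lipschitz. They therefore converge locally uniformly, to a function equal almost everywhere to the claimed limit.

Finally, apart from the tree and M\"obius terms, $\cC_b\prod_i\sqrt{t_i}$ is the Laplace transform of a positive measure in the variables $1/t_i$. Since it is finite almost everywhere on the region, it is finite and continuous there. The same holds for $\cC_\infty$. So the equality holds everywhere.
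\end{proof}

\section{The Proofs of Theorems~\ref{thm:super} and~\ref{thm:words} and Corollary~\ref{cor:powers}}\label{sec:others}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
The random measure in the statement has Laplace transform $\Lambda^{-1}Z_n(t)$. This converges in probability to $\cC_\infty(t)$ on an interval. Apply the continuity theorem along subsequences on which the convergence is almost sure for rational $t$. This gives convergence to a measure $\varrho$ with transform $\cC_\infty$. Formula \eqref{eq:Cinf} does not involve $\beta$, $p$, $q$ or the entry laws.

If the support of $\varrho$ were bounded above, its transform would be finite for all $t>0$, contrary to Lemma~\ref{lem:div}. Hence $\varrho((x,\infty))>0$ for all $x$, and $\xi_1/\tau_n\to\infty$ in probability. For a fixed small $t$, Markov's inequality gives $\Prob(\xi_1>x\tau_n)=O(\tau_n^{3/2}e^{-tx})$. Take $x=(2/t)\log\tau_n$.
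\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:powers}]
If $k=o(n^{1/4})$, apply Theorem~\ref{thm:main}(i). Otherwise $\tau_n\to\tau\in(0,\infty]$ along a subsequence. Since $k=o(N)$, either Theorem~\ref{thm:main}(ii) or Theorem~\ref{thm:super} applies and excludes $\mathrm{TW}_\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:words}]
Pass to a subsequence on which $\tau_n\to\tau<\infty$ and $k-K_d\to g_d\in[1,\infty]$ for every $d\ge1$. Put $g_0=0$ and $g_{-d}=g_d$. The pairings for $I$ form a subset of those for $X_1^k$, and they include all trees and all pairings with zero flow. Thus Propositions~\ref{prop:scheme} and~\ref{prop:all}, and the proof of Proposition~\ref{prop:comparison}, apply with $p=1$ and $q=k$. If $\tau=0$, only $\delta=0$ survives, and we obtain the Airy$_\beta$ limit.

Let $\tau>0$, and fix $S$ and $\delta$. A chain with $|\delta_e|=d\ge1$ stays within one maximal run of consecutive levels $i$ satisfying $I_i=I_{i+d}$. We apply Lemma~\ref{lem:chain} to each run.

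Suppose first that $g_d=\infty$. Since $k\alpha=2\tau_n$, we have $G\le2+k/(k-K_d)=o(1/\alpha)$, so $\Phi_{S,\delta}\to0$. For the annulus, apply \eqref{eq:annulus} to each run. This bounds its Laplace transform by $O(\alpha^2k^2/(k-K_d)^2)=o(1)$.

Suppose next that $g_d<\infty$. One run then contains all but $O(1)$ levels. The other runs contribute $O(1)$ to $G$ and $o(1)$ to the transform of the annulus. The proof of Lemma~\ref{lem:limit} applies with $K=k-g_d$.

Consequently, part (A) of Theorem~\ref{thm:moment} holds with each $|\delta_e|$ in \eqref{eq:Cb} replaced by $g_{\delta_e}$. The top points converge as in Section~\ref{sec:framework}. If $g_d=\infty$ for all $d\ge1$, the limit is Airy$_\beta$. If some $g_d$ is finite, periodicity gives
\[
 g_{jd}\le g_d+(j-1)d\le jg_d\qquad(j\ge1).
\]
Keeping only flows divisible by $d$, we see that the sum over schemes dominates the one in \eqref{eq:Cb} with parameter $\tau/g_d$. The proofs of Lemma~\ref{lem:div} and Theorem~\ref{thm:main}(ii) show that the limit of $\xi_1$ has an infinite exponential moment. So it is not $\mathrm{TW}_\beta$. This last case occurs along some subsequence exactly when \eqref{eq:aperiodic} fails.
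\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For the entry laws considered here, the agreement between words found in \cite{XCZ} extends to the joint law of the top singular values for all lengths $o(n^{1/4})$. It breaks at length $n^{1/4}$, and at that length periodicity is the only obstruction.

Three questions remain. We have determined the tail exponent of $\mathcal A_{\beta,\tau}$ only up to constant factors. For $n^{1/4}\ll k\ll n^{1/2}$, we have shown that the centering \eqref{eq:xi} fails, but we have not found the correct centering or the limit law of the norm. We expect a Gumbel law there. Finally, our comparison argument uses both symmetry and sub-Gaussian tails, and we expect that each can be weakened.

\appendix

\section{Proofs for the Enumeration}\label{app:enum}

\begin{proof}[Proof of Lemma~\ref{lem:trees}]
By induction from the leaves, the two sides of a pruned edge have the same level and opposite directions. So the letters place no restriction on the trees. In a given face, give weight $y=\sqrt\zeta$ to each reflection of the original contour at height $0$ or $k$. The face then has total weight $\zeta^m$.

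Let $U_h$ count the trees at a corner of height $h$ that the contour enters ascending and leaves descending. Let $D_h$ count those for the opposite turn. Put $U_{k+1}=D_{-1}=y$, to represent reflections. Upward and downward excursions from a corner alternate. A straight corner therefore has generating function $(1-U_{h+1}D_{h-1})^{-1}$, and
\begin{equation}\label{eq:UD}
 U_h=\frac{U_{h+1}}{1-U_{h+1}D_{h-1}},\qquad D_h=\frac{D_{h-1}}{1-U_{h+1}D_{h-1}} .
\end{equation}
These equations determine power series in $y$ with zero constant term. Their solution is $U_h=yM^{k-h+1}$ and $D_h=yM^{h+1}$, because then $U_{h+1}D_{h-1}=z/M$ and $(1-z/M)^{-1}=M$. In particular, a straight corner has generating function $M=\sum_mF_{k,m}\zeta^m$. The same series counts trees rooted at height $0$.

Suppose a face of the core has $l$ corners, of which $2j$ are turns. The sum of the heights of its local maxima exceeds that of its local minima by $l/2$. Its trees thus have total weight
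\[
 M^{l-2j}(\zeta M^{k+2})^jM^{-l/2}=M^{(l-2j)/2}z^j,
\]
which is the product of the stated corner weights.

Conversely, attaching such trees to a decoration gives contours that turn only at $0$ and $k$. To recover a Wick pairing, one chooses which of the $m_i$ corners of height $0$ starts the $i$th trace. This accounts for the factors $1/m_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
By reflection, assume that the last step ascends level $j$. Let $u_i$ and $d_i$ be the total weights when the first step ascends or descends level $i$, with $u_{K+1}=d_0=0$. Then
\[
 u_i=Mu_{i+1}+zd_i+\one_{i=j},\qquad d_i=Md_{i-1}+zu_i\qquad(1\le i\le K).
\]
Put $v_i=u_{i+1}+d_i$. The equations become $u_i-u_{i+1}=zv_i+\one_{i=j}$ and $d_i-d_{i-1}=zv_{i-1}$. Subtracting gives $M(v_{i-1}-v_i)=\one_{i=j}$, so $v_i=v+\one_{i<j}/M$ for a constant $v$. Summing,
\[
 u_i=z(K-i+1)v+\one_{i\le j}+\frac{z(j-i)_+}M,\qquad d_i=ziv+\frac{z\min(i,j)}M .
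\]
The identity $v_0=u_1$ gives $v=zj/(M(1-zK))$. These are identities of power series in $z$ with nonnegative coefficients, and there is no singularity in $(0,1/K)$. So the series converge there, and \eqref{eq:G} follows.

Let $\mathcal T$ be the transfer matrix on directed steps, so that $\mathcal L(K)=-\log\det(1-\mathcal T)$. The homogeneous version of the computation shows that the determinant can vanish only at $z=-1$ and $z=1/K$. At $z=1/K$, the matrix $\mathcal T$ is irreducible and has a positive fixed vector. Its Perron eigenvalue is simple and has positive derivative in $z$. Hence $\det(1-\mathcal T)=M^i(1-zK)$ for some $i$. A closed walk turns at least twice, so the determinant has no linear term in $z$. Thus $i=K$.

For the cycles, argue as in Lemma~\ref{lem:trees}, choosing first corners on the core itself. An annulus of length $l$ arises from $(2/\beta)l$ gluings of two $l$-gons, each of weight $l^{-2}$. A M\"obius band of length $l$ arises from one gluing of a $2l$-gon, of weight $1/(2l)$. Going once around the M\"obius band exchanges its two sides, which forces $\delta=0$.
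\end{proof}

\section{Proofs of the Uniform Bounds}\label{app:bounds}

\begin{proof}[Proof of Proposition~\ref{prop:scheme}]
\emph{Removing the factors $1/m_i$.} The left side of \eqref{eq:scheme} is obtained from $\Phi_S$ by applying $\zeta_i\partial_{\zeta_i}$ for every $i$ and then setting all $z_i=z$. At that point $\zeta_i\partial_{\zeta_i}=(M/a)z_i\partial_{z_i}$. The weight of face $i$ is log-convex in $\log z_i$. So, for any $\eta_i>0$, its derivative in $\log z_i$ is at most $\eta_i^{-1}$ times its value at $ze^{\eta_i}$.

Given $\delta$, take $\eta_i=u_e/4$ if face $i$ has a single side, lying on a loop $e$ at a cubic vertex. Take $\eta_i=a/4$ for all other faces. Since $1-zK\ge u_e/2$, each parameter $z'$ beside the chain $e$ satisfies $z'K\le e^{-u_e/4}\le1-u_e/8$. By \eqref{eq:G}, this chain has weight at most
\[
 C/u_e=C\varphi_e/a,\qquad \varphi_e:=\bigl(1+|\delta_e|/(qa)\bigr)^{-1}.
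\]
The derivatives cost $(C/a^2)^b$. They also supply an additional factor $\varphi_e$ for each loop of the kind just described.

\emph{The vertices.} There are at most $(k+1)^V$ choices of heights and $4^E$ choices of directions at the ends of the chains. Every corner has weight at most $C$. At a vertex of odd degree, two consecutive chains both leave upward or both leave downward. The corner between them is a turn, of weight at most $Ck^{-1/2}$. Let $V_o$ be the number of such vertices. Checking one vertex at a time gives
\begin{equation}\label{eq:odd}
 V-V_o/2\le\sum_v(\tfrac12\deg v-1)=r .
\end{equation}
The left side of \eqref{eq:scheme} is therefore at most
\begin{equation}\label{eq:pre}
 c(S)C^rN^{-r}a^{-2b-E}\sum_\delta\prod_e\varphi_e,
\end{equation}
where the product includes the additional loop factors.

\emph{The flows.} Set aside $\varphi_e^{1/10}$ from each edge. These factors give the gain in (a). For the remaining factors we use
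\begin{equation}\label{eq:onedim}
 \sum_{|\delta_e|<q}\varphi_e^{27/20}\le C(1+qa),\qquad
 \sum_{|\delta_e|<q}\varphi_e^{9/10}\le C(1+qa)a^{-1/10}.
\end{equation}
Divide the edges that are not bridges into three classes. The class $E_1$ consists of edges joining two distinct cubic vertices, $E_2$ of loops at cubic vertices, and $E_3$ of edges with an end of degree at least four. By \eqref{eq:euler}, $|E_3|\le4(3r-E)$.

A two-sided loop in $E_2$ bounds a face with a single side, so it has an additional factor $\varphi_e$. If $e\in E_2$ is one-sided, the third edge at its vertex is a bridge $e'$ with $|\delta_{e'}|=2|\delta_e|$. Then $\varphi_{e'}\le\varphi_e$, and each bridge serves at most two loops. Using the bridges in this way, we may give every loop in $E_2$ the exponent $27/20$.

The graph $E_1$ has no loops and has degrees at most three. Deleting a maximal forest lowers every positive degree, so $E_1$ is a union of three forests. Extend them to spanning trees $T_1,T_2,T_3$ of $S$. Each edge of $E_1$ lies outside at most two of the $T_j$. Each loop lies outside all three, and each bridge lies in all three.

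Put $c_e=27/20$ on $E_1\cup E_2$ and $c_e=9/10$ on $E_3$. The remaining product is at most $\prod_{j=1}^3\prod_{e\notin T_j}\varphi_e^{c_e/3}$. A flow is determined by its $r+1$ values off $T_j$. By H\"older's inequality and \eqref{eq:onedim}, the sum over $\delta$ is at most
\[
 \prod_{j=1}^3\Bigl(\sum_\delta\prod_{e\notin T_j}\varphi_e^{c_e}\Bigr)^{1/3}
 \le\bigl(C(1+qa)\bigr)^{r+1}a^{-\frac25(3r-E)} .
\]
Inserting this in \eqref{eq:pre} proves \eqref{eq:scheme} and (a). For (b), we may assume by (a) that all $u_e\le Ha$. A chain of length at most two then has weight at most $C\le CHa/u_e$, and there are at most $3r$ choices for this chain.

\emph{The cycles.} For the annulus, the mixed derivative in $\log z_1,\log z_2$ is at most the second derivative along the diagonal. By \eqref{eq:closed}, a given $\delta$ contributes at most
\begin{equation}\label{eq:annulus}
 Ca^{-2}\frac{zK}{(1-zK)^2}\le Ca^{-4}\varphi^2,\qquad \varphi=\bigl(1+|\delta|/(qa)\bigr)^{-1}.
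\end{equation}
The M\"obius band contributes at most $Ca^{-2}$. This gives the stated bound and (a). Closed walks of length at most two have total weight at most $C/k$ for each $\delta$. They contribute at most $Ca^{-b}$, which gives (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
We first show that the schemes with $b$ faces and excess $r$ satisfy
\begin{equation}\label{eq:count}
 \sum_Sc(S)\le b!\,(Cr)^r .
\end{equation}
Fix $V$ and $E$. Orient the vertices, and label the half-edges in all $(2E)!$ ways. The result is determined by a permutation with $V$ cycles, a matching, a twist for each edge, and one of $b!\,2^b\prod l_i$ choices of order, direction and first corners for the faces. There are at most $(2E)!\,4^E/V!$ such permutations and at most $(2E)^E$ matchings. Since $V!\ge E^Ve^{-E}$ and $E\le3r$, this proves \eqref{eq:count}.

Suppose $r\le\bar m/4$, and take $a=\sqrt{r/\bar m}$. By \eqref{eq:zeta}, $\lambda^{-|m|}\le e^r\zeta^{|m|}$ for $|m|\le\bar m$. Now combine \eqref{eq:scheme} and \eqref{eq:count} with
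\[
 b!\,a^{-2b}\le C^r\bar m^b,\qquad \frac{r(1+qa)}{Na^3}=\frac{\bar m^{3/2}}{N\sqrt r}+\frac{q\bar m}N .
\]
This gives the claim. For the cycles, take $a=\bar m^{-1/2}$.

Suppose $r>\bar m/4$, and take $a=1/2$. Again $\lambda^{-|m|}\le e^r\zeta^{|m|}$. Only cores with at most $k\bar m$ edges occur, so we may assume that $\eta:=E/(k\bar m)\le1$. For each edge $e$ of a fixed spanning tree, let $\Delta_e$ be the change of height along one side of its chain. Then $\sum|\Delta_e|\le k\bar m$. We may therefore insert the factor $\exp(E-\eta\sum|\Delta_e|)\ge1$ in the preceding proof.

For given $\delta$, the sum over heights is now at most $e^E(k+1)(C/\eta)^{V-1}$. Every chain has weight at most $C$, and there are at most $(2q)^{r+1}$ flows. So $S$ contributes at most
\[
 c(S)C^rn^{-r}q^{r+1}k^{V-V_o/2}(\bar m/E)^{V-1}\le c(S)C^rq\,(q/N)^r(\bar m/E)^{r-1}.
\]
For $V\ge r$, the inequality follows from \eqref{eq:odd} and $\bar m/E\le4$. For $V<r$, it follows from $1/k\le\bar m/E$. Summing with \eqref{eq:count} and using $E>r$ gives $b!\,q\,(r/\bar m)(Cq\bar m/N)^r$. The sum is empty unless $b\le\bar m$, so $b!\le\bar m^b$, and the claim follows.
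\end{proof}

\section{The Proof of the Comparison Estimate}\label{app:comparison}

\begin{proof}[Proof of Proposition~\ref{prop:comparison}]
Consider triples consisting of $m\in\ell_*Q$, a Wick pairing that need not be connected, and a labelling of its vertices by $\{1,\ldots,n\}$. Let $\MM$ give each triple the mass $(\ell_*\Lambda)^{-b}\lambda^{-|m|}n^{-k|m|}$. Its total mass is the normalized Gaussian sum, which is $O(1)$. Given the pairing, the labels are independent and uniform.

Each edge determines a matrix entry. Suppose that the entry $w$ is used by $j_w\ge1$ edges, and let $g$ be a standard Gaussian of class $\beta$. By symmetry, a monomial in the entries has nonzero expectation only if it admits a Wick pairing. It then admits exactly $\prod_w\E|g|^{2j_w}$ of them. So the normalized sum for general entries is
\[
 \int\prod_w\frac{\E|w|^{2j_w}}{\E|g|^{2j_w}}\,d\MM .
\]
By \eqref{eq:entries}, each ratio lies in $[0,B_1^{j_w-1}]$ with $B_1=2B^2$, and it equals $1$ if $j_w=1$. Put $J=\sum_w(j_w-1)$. By Cauchy--Schwarz, it suffices to prove
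\begin{equation}\label{eq:J}
 \MM(J\ge1)\to0,\qquad \int B_1^{2J}\,d\MM=O(1).
\end{equation}
The graph has at most $L=kT\ell_*$ edges, and $L/n=O(N^{-1/3})=O(n^{-\eps/3})$.

\emph{Degrees.} Let $D_x$ be the total degree of the vertices labelled $x$, and let $D=\max_xD_x$. We claim that
\begin{equation}\label{eq:D}
 \int e^{D/8}\,d\MM\le n^{O(1)} .
\end{equation}
It is enough to treat one $x$ and one connected component. Fix a decorated core of excess $r$ and a value of $\zeta$. Normalize the weights $\zeta^{|m|}$ of the attached trees to a probability measure. By \eqref{eq:UD}, the trees are independent branching processes. Each core corner and each tree vertex has at most $2\Gamma+1$ children, where $\Gamma$ is a fresh geometric variable with ratio $z/M\le1/2$.

The vertices of the scheme have at most $6r$ corners. Whatever their labels, they contribute a factor at most $C^r$ to the mean of $e^{D_x/8}$. Explore the other vertices one at a time, revealing degree and label. Each contributes a conditional factor at most $1+C/n$, and we may stop after $2L$ vertices. So the mean of $e^{D_x/8}$, restricted to graphs with at most $L$ edges, is at most $C^re^{CL/n}$.

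The number $\prod m_i$ of choices of starting points lies between $1$ and $n^b$. The proof of Proposition~\ref{prop:all} therefore bounds the contribution of all cores by $n^{O(1)}(1+\sum_r(C\theta_r)^r)$. The series is bounded when $c_0$ is small. For a tree component, use the same exploration with $\zeta=1/\lambda$, for which the total weight is $nM\le2n$. This proves \eqref{eq:D}.

\emph{Repeated entries are rare.} By Propositions~\ref{prop:scheme}(b) and~\ref{prop:all}, the graphs with a cycle of length at most two have mass $o(1)$. By \eqref{eq:D}, so do the graphs with a vertex of degree above $\log^2n$. In any other graph, two adjacent edges use the same entry with probability at most $1/n$. Two disjoint edges do so with probability at most $1/n^2$. Hence $J\ge1$ has conditional probability at most
\[
 2L\log^2n/n+L^2/n^2=o(1).
\]

\emph{Uniform integrability.} Choose a spanning forest of each graph, and let $R$ be the number of edges outside it. Then $J\le J'+R$, where $J'$ counts repetitions among the forest edges. Since $R$ is the sum of $r+1$ over the components, Proposition~\ref{prop:all} and \eqref{eq:theta} give $\int B_1^{4R}d\MM=O(1)$ when $c_0(B)$ is small.

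Reveal the labels along the forest. Let $\chi_i$ indicate that the $i$th forest edge repeats an earlier entry, and let $p_i$ be its conditional mean. The label of one end is already known, and at most $D$ labels of the other end cause a repetition. So $p_i\le D/n$. The product
\[
 \prod_i\frac{B_1^{8\chi_i}}{1+(B_1^8-1)p_i}
\]
has mean one. By Cauchy--Schwarz, then H\"older's inequality and \eqref{eq:D},
\[
 \int B_1^{4J'}d\MM\le O(1)\Bigl(\int e^{B_1^8LD/n}d\MM\Bigr)^{1/2}\le O(1)\,n^{O(L/n)}=O(1).
\]
One more application of Cauchy--Schwarz gives the second part of \eqref{eq:J}.
\end{proof}

\end{document}
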